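# Zooming In on Low-Loss Models makes Mixed Linear Regression Polynomial-Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training rules that favor low-loss samples are known to resist outliers when the outliers are few or the starting point is good. We study linear regression with Gaussian covariates when neither holds. Only an $\alpha$ fraction of the samples follow the target model. Every other sample follows a linear model of its own, chosen arbitrarily but independently of its covariate. We give an algorithm that finds every model with share at least $\alpha$, up to a constant multiple of its noise level, in time polynomial in the dimension $d$ and in $1/\alpha$. In particular, the regressors of a balanced mixture of $k$ linear regressions can be learned in $\mathrm{poly}(d,k)$ time, with no separation or non-degeneracy assumption. To our knowledge the best earlier bound was quasi-polynomial in $k$, even without noise. The same method learns mixtures of hyperplanes in polynomial time.

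## 1 Introduction

Consider fitting a linear model by minimizing an average of squared losses,

$$F(w)=\frac1n\sum_{i=1}^n\big(y_i-\langle w,x_i\rangle\big)^2,\qquad y_i=\langle W_i,x_i\rangle+\text{noise}.$$

Clean samples have $W_i=w^*$. Each outlier is centered at some other vector $W_i$, and pulls the minimizer of $F$ away from $w^*$.

Shah, Wu and Sanghavi [1] proposed min-$k$ loss SGD (MKL-SGD) for outliers whose losses are centered in the wrong place. It draws a few samples and takes a gradient step on the one with the lowest loss. Their guarantee from an arbitrary start concerns isotropic quadratic losses, and the outlier fraction it allows shrinks with the condition number. They ask for worst-case guarantees on more problems and in the presence of noise.

We take up this question for regression with Gaussian covariates, and we let the clean fraction $\alpha$ be inverse-polynomially small. The difficulty is that many competing models can hide one another. Already when $W_i=\pm w^*$ with equal probability, the expected MKL-SGD update vanishes at $w=0$. With $k$ equally likely models the task is *mixed linear regression*, whose known running time has fallen from exponential [11] to subexponential [12] to quasi-polynomial [13] in $k$.

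Our method, Zoom (Algorithm 1), also weights each sample by a function of its current residual. The weights are complex, and they are used to estimate high-degree moments instead of a gradient.

> **Algorithm 1: Zoom**
>
> Input: share $\alpha$, accuracy $\xi$, norm bound $R$, failure probability $\delta$.
>
> 1. Set $L=\log(2/\alpha)$, $K=\lceil\log_2(2R/\xi)\rceil$ and $\mathcal L=\{0\}$.
> 2. For $\rho=2^{K-1}\xi,\dots,2\xi,\xi$:
>    - Set $s=\sqrt L/\rho$.
>    - For each $c\in\mathcal L$, repeat $B$ times: give fresh samples the weights $a=e^{\mathrm i s(y-\langle c,x\rangle)}$, compute $\hat v$ by Step (Section 4), and record the candidate $c+\hat v/s$.
>    - Replace $\mathcal L$ by the candidates that survive Prune at radius $8\rho$. Prune and $B$ are defined in Section 5.
> 3. Return $\mathcal L$.

The method rests on the following observation. *These weights cancel the models on which $c$ has high loss, and moments of degree $O(\log(1/\alpha))$ locate a popular model among the rest much more precisely than the scale of the cancellation.* The scale can then be halved and the argument repeated.

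**Our Contributions**

- We find all models with share $\alpha$ in $\mathrm{poly}(d,1/\alpha)$ time, from a number of samples nearly linear in $d$ (Theorem 2). The outliers may follow infinitely many different models.
- Convergence is linear, and the final error is an absolute constant times the noise level of the clean samples.
- We obtain polynomial-time algorithms for mixtures of linear regressions (Corollary 1) and mixtures of hyperplanes (Theorem 3).
- The two main tools place no bound on the number of components. One estimates high-degree moments of a positive measure (Lemma 3). The other extracts a location from them without any tensor decomposition (Lemma 4).

## 2 Related Work

We group earlier work under four headings.

**Selecting samples by their loss.** Besides MKL-SGD, this idea underlies hard thresholding [2] and iterative trimmed least squares, which Shen and Sanghavi [3] analyzed for mixed regression. Haddock, Ma and Rebrova [4] extend MKL-SGD to sampled quantiles. They prove linear convergence for general convex losses when outliers are rare relative to the conditioning.

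**Regression with a majority of outliers.** When the outliers are arbitrary pairs $(x,y)$, the list-decoding algorithms of [5, 6] take time $d^{\mathrm{poly}(1/\alpha)}$. Statistical query algorithms cannot avoid such an exponent [7]. This is evidence that polynomial dependence on $1/\alpha$ requires some restriction on the outliers. In the oblivious model of [8], all samples share one regressor and the additive noise is arbitrary. We allow arbitrary regressors but restrict the shape of the noise, so neither model contains the other.

**Mixed linear regression.** Tensor methods run in polynomial time when the regressors are robustly linearly independent [9, 10]. Without that assumption, the cost in [11] is exponential in a power of $k$. Chen, Li and Song [12] reached $\exp(\tilde O(\sqrt k))$, and Diakonikolas and Kane [13] reached $k^{\mathrm{polylog}\,k}$ for separated components. Both papers also give super-polynomial algorithms for mixtures of hyperplanes.

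The closest result is a later one of Diakonikolas and Kane [14]. They estimate the *density* of a noisy mixture in polynomial time, with an exponent that grows with the signal-to-noise ratio. It therefore does not cover small or zero noise.

**Techniques we build on.** Using the Fourier transform of the residual to approach one component is due to [12]. Compressing moment tensors one mode at a time is due to Liu and Li [15], and was generalized in [14]. Both treat $k$-component mixtures. Lemma 3 replaces their rank bound by a trace bound, and uses the telescoping error estimate for tensor trains [16]. Lemma 4 is a variant of the risk bound for exponential weights [17]. The complex Gaussian identities go back to Bargmann [19], and alternately extending and pruning a list is the strategy of Goldreich and Levin [18].

## 3 Problem Setup

Fix $\alpha,\delta\in(0,1/2]$ and $R\ge\xi>0$, and put $L=\log(2/\alpha)>1$. The algorithm sees independent copies of a pair $(x,\tilde y)$ satisfying the following assumptions.

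**Assumption 1 (Gaussian covariates).** $x\sim N(0,I_d)$.

**Assumption 2 (Models independent of covariates).** The true label is $y=\langle W,x\rangle+\tau e$. The pair $(W,\tau)$ has an arbitrary unknown law on $\mathbb R^d\times[0,\infty)$, and $e\sim N(0,1)$. The variables $x$, $(W,\tau)$ and $e$ are independent.

Since $\tau$ is random, the noise can be any Gaussian scale mixture, such as Laplace, Student or Cauchy noise. The main case of the last assumption is $\tilde y=y$.

**Assumption 3 (Nearly exact labels).** The observed label satisfies $\mathbb E\min\{1,(\tilde y-y)^2/\xi^2\}\le\alpha^{C_0}$, where $C_0$ is a large absolute constant. The perturbation may depend on $x,W,\tau$ and $e$.

Given $(W,\tau)$, the residual $y-\langle w,x\rangle$ is a centered Gaussian with variance

$$\ell(w)=\|W-w\|^2+\tau^2 .$$

Thus $\ell(w)$ is the expected loss of $w$ on a random model. We call $w$ an **$(\alpha,\xi)$-fit** if $\Pr[\ell(w)\le\xi^2]\ge\alpha$. The goal is to find all such vectors approximately. We will use the triangle inequalities

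$$\big|\sqrt{\ell(w)}-\sqrt{\ell(w')}\big|\le\|w-w'\|\le\sqrt{\ell(w)}+\sqrt{\ell(w')}.\tag{1}$$

**Outlier setting.** With probability at least $\alpha$ we have $W=w^*$ and $\tau\le\xi$, and otherwise $(W,\tau)$ is unrestricted. Then $w^*$ is an $(\alpha,\xi)$-fit.

**Mixture setting.** $W$ takes $k$ values $w_1,\dots,w_k$, each with probability at least $\alpha$, and $\tau\le\xi$. Then every $w_j$ is an $(\alpha,\xi)$-fit.

**Notation.** The product $\langle u,v\rangle=\sum_j u_jv_j$ is bilinear, also for complex vectors and tensors. The norm $\|\cdot\|$ is the Euclidean norm of an array, and $\|\cdot\|_{\rm op}$ is the operator norm. Running time counts real arithmetic operations, evaluations of elementary functions and Gaussian draws. All implied constants are absolute.

## 4 Understanding Zoom

This section analyzes one call to Step. All proofs are in the Appendix.

### 4.1 What the weights measure

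Let $(a,x)$ be a random element of $\mathbb C\times\mathbb R^d$ with $|a|\le1$. Draw an independent $z\sim N(0,I_d)$ and put $\zeta=z-\mathrm ix$. We say that $(a,x)$ **probes** a positive measure $\nu$ on $\mathbb R^d$ if:

- **(P1)** $\mathbb E[a\,e^{-\mathrm i\langle u,x\rangle}]=\int e^{-\|v-u\|^2/2}\,\nu(dv)$ for all $u\in\mathbb R^d$.
- **(P2)** $\int e^{-\|v-u\|^2/4}\,\nu(dv)\le2$ for all $u\in\mathbb R^d$.
- **(P3)** $\mathbb E|\langle A,\zeta^{\otimes m}\rangle|^2\le2^m m!\,\|A\|^2$ for every $m$ and every real tensor $A$ of order $m$.

**Lemma 1 (Residual weights).** *Under Assumptions 1 and 2, for any $c\in\mathbb R^d$ and $s>0$, the pair $(e^{\mathrm is(y-\langle c,x\rangle)},x)$ probes the measure*

$$\nu(E)=\mathbb E\big[e^{-s^2\tau^2/2}\,\mathbf 1\{s(W-c)\in E\}\big].$$

So $\nu$ is the law of the models, recentered at $c$ and magnified by $s$, with noisy models discounted. For any probed measure define

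$$q(dv)=e^{-\|v\|^2/2}\nu(dv),\qquad M_m=\int v^{\otimes m}\,q(dv),\qquad Z(u)=\int e^{\langle u,v\rangle}q(dv).$$

**Lemma 2 (Local moments).** *For all $u\in\mathbb C^d$ we have $Z(u)=\sum_{m\ge0}\langle M_m,u^{\otimes m}\rangle/m!$. Moreover,*

$$\mathbb E[a\,\zeta^{\otimes m}]=M_m,\qquad \int\|v\|^{2m}q(dv)\le2\cdot4^m m!,\qquad\|M_m\|^2\le4\cdot2^m m!.$$

Distant models are damped by the factor $e^{-\|v\|^2/2}$. Since $|a|\le1$, they cannot inflate the variance of the estimator either.

### 4.2 Moments of logarithmic degree

Fix the parameters

$$\lambda=160,\qquad T=\lceil30\lambda^2L\rceil,\qquad\gamma=2^{-T}=\alpha^{\Theta(1)}.$$

We need the moments up to degree $T$, but $M_T$ has $d^T$ entries. Step therefore builds a short vector $\phi_j$ of polynomial features in each degree $j$.

> **Algorithm 2: Step**
>
> 1. Set $\phi_0=1$. For $j=1,\dots,T$:
>    - Put $\psi_j(u)=\phi_{j-1}(u)\otimes u$. Estimate $S_j=\mathbb E[a\,\psi_j(\zeta)\psi_j(\zeta)^\top]/j!$ from a fresh batch.
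>    - Let the rows of $U_j$ be orthonormal eigenvectors of the estimate with eigenvalue above $2\gamma$, keeping at most $2\gamma^{-3}$ of them. Set $\phi_j=U_j\psi_j$.
> 2. For $m=0,\dots,T$, compute an estimate $\hat\mu_m$ of $\mathbb E[a\,\phi_m(\zeta)]$ from a fresh batch. Set $\hat Z(u)=\sum_{m\le T}\langle\hat\mu_m,\phi_m(u)\rangle/m!$.
> 3. Draw independent $g,h_1,\dots,h_{2^T}\sim N(0,I_d)$ and put $u_l=(g+\mathrm ih_l)/4$. Return
> $$\hat v=\frac{\operatorname{Re}\sum_l\nabla\hat Z(u_l)}{\operatorname{Re}\sum_l\hat Z(u_l)},$$
> or $0$ if the denominator vanishes.

The estimates are sample averages, specified in Section 7.3. To cover Assumption 3, we allow Step to see $(\tilde a,x)$ in place of $(a,x)$, where

$$|\tilde a|\le1,\qquad\mathbb E|\tilde a-a|^2\le\gamma^6/16.\tag{2}$$

**Lemma 3 (Compressed moments).** *Suppose $(a,x)$ probes $\nu$ and (2) holds. Step uses $\alpha^{-O(1)}d\log(2d)$ samples and $(d/\alpha)^{O(1)}$ time. With probability at least $1/2$, we can write $\hat Z(u)=\sum_m\langle\hat M_m,u^{\otimes m}\rangle/m!$ with real tensors satisfying*

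$$\|\hat M_m-M_m\|^2\le3\gamma\,4^m m!\quad\text{for all }m\ge0.\tag{3}$$

Positivity of $q$ is essential here. It makes $S_j$ positive semidefinite, so a direction that is small in degree $j$ stays negligible in all higher degrees.

### 4.3 From moments to a model

Averaging $Z$ and $\nabla Z$ over the imaginary part of $u_l$ gives

$$G(g)=\int e^{\frac14\langle v,g\rangle-\frac{17}{32}\|v\|^2}\nu(dv),\qquad H(g)=\int v\,e^{\frac14\langle v,g\rangle-\frac{17}{32}\|v\|^2}\nu(dv).$$

So Step approximates $H/G$, the mean of a randomly tilted version of $\nu$. Call $v^*$ **heavy** if the closed ball of radius $2\sqrt L$ around it has $\nu$-mass at least $e^{-2L}$.

**Lemma 4 (Random tilt).** *Suppose (P2) holds and $v^*$ is heavy. With probability at least $\frac12e^{-19\|v^*\|^2}$ over $g\sim N(0,I_d)$,*

$$G(g)\ge e^{-7L}\qquad\text{and}\qquad\|H(g)/G(g)-v^*\|\le6\sqrt L .$$

The initial distance $\|v^*\|$ affects the success probability but not the accuracy. We can therefore buy a contraction with polynomially many repetitions.

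**Theorem 1 (One step contracts).** *Suppose $(a,x)$ probes $\nu$ and (2) holds. For every heavy $v^*$ with $\|v^*\|\le160\sqrt L$, the output of Step satisfies*

$$\Pr\big[\|\hat v-v^*\|\le7\sqrt L\big]\ \ge\ p_0:=\tfrac18e^{-19\lambda^2L}=\alpha^{O(1)} .$$

## 5 Convergence Rates

Algorithm 1 repeats each step $B=\lceil p_0^{-1}\log(2K/(\alpha\delta))\rceil$ times. To keep the list from growing between rounds, we estimate the share of models on which each candidate has low loss.

**Prune at radius $t$.** Put $\beta=\alpha^2/16$ and $J=\lceil8\log(1/\beta)\rceil$. Expand the polynomial

$$Q(p)=\Pr[\mathrm{Bin}(J,p)>J/2]=\sum_{j=0}^J Q_jp^j .$$

The score of a candidate $c$ is the average, over a fresh batch, of

$$\sum_{j=0}^JQ_j\cos\Big(\sqrt{j/2}\;\frac{\tilde y-\langle c,x\rangle}{t}\Big).$$

Scan the candidates with score at least $\alpha-2\beta$. Keep each one that is more than $6t$ from all those kept so far, and stop if $\lceil1/\alpha\rceil$ have been kept.

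**Lemma 5 (Pruning).** *Let $t\ge\xi$, and let $\mathcal C$ be a finite set of candidates. Under Assumptions 1–3, a batch of size $\alpha^{-O(1)}\log(2|\mathcal C|/\delta')$ gives the following with probability at least $1-\delta'$. Every candidate that is an $(\alpha,t)$-fit lies within $6t$ of a kept candidate, and every kept candidate is a $(3\alpha/4,3t)$-fit.*

We can now state the main result. Recall that $K=\lceil\log_2(2R/\xi)\rceil$.

**Theorem 2 (Global linear convergence).** *There is an absolute constant $C$ such that, under Assumptions 1–3, Zoom uses at most*

$$\alpha^{-C}\,d\log(2d)\,K\log(2K/\delta)\ \text{ samples}\qquad\text{and}\qquad(d/\alpha)^C\,K\log^2(2K/\delta)\ \text{ time}.$$

*It returns at most $\lceil1/\alpha\rceil$ vectors, pairwise more than $48\xi$ apart. With probability at least $1-\delta$:*

1. *every $(\alpha,\xi)$-fit of norm at most $R$ is within $57\xi$ of a returned vector;*
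2. *every returned vector is a $(3\alpha/4,24\xi)$-fit.*

**Corollary 1 (Mixed linear regression).** *Consider the mixture setting with $\|w_j\|\le R$ for all $j$. With probability at least $1-\delta$, Zoom returns at most $k$ vectors, and each $w_j$ is within $57\xi$ of one of them. If the $w_j$ are more than $81\xi$ apart, the outputs correspond one-to-one to the $w_j$, with error at most $24\xi$.*

*If the labels are exact and noiseless and the $w_j$ are at least a known $\Delta\le 2R$ apart, then all $w_j$ can be recovered exactly, with probability at least $1-3\delta$, in time*

$$\mathrm{poly}\big(d,\ 1/\alpha,\ \log(4R/\Delta),\ \log(1/\delta)\big).$$

For equal weights, $1/\alpha=k$. The method also applies to data without labels.

**Theorem 3 (Mixtures of hyperplanes).** *Let $W$ be a random unit vector with any law, and given $W$ let $x\sim N(0,I-WW^\top)$. Measure the distance between unit vectors by the sine of their angle, and let $\ell(w)$ be the squared distance from $w$ to $W$. Run Zoom with $y=0$ and $R=1$, starting from any unit vector and normalizing each candidate. Then the conclusions of Theorem 2 hold for unit vectors in this distance.*

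**Effect of the noise.** Only the noise on the clean samples limits the accuracy. If they are noiseless and $\tilde y=y$, any $\xi>0$ is allowed, and each further bit of accuracy costs one more round.

**Effect of the outliers.** The number, norms and arrangement of the outlier models do not enter the bounds. They also need not be random. Suppose $n'$ pairs $(W_i,\tau_i)$ are fixed before the covariates are drawn, and we feed Zoom $n$ of the resulting samples chosen with replacement. If $n'\ge n^2/\delta$, no index repeats except with probability $\delta$. The input is then within total variation distance $\delta$ of an i.i.d. sample from our model, with $(W,\tau)$ drawn from the empirical law.

## 6 Conclusion and Future Work

For Gaussian regression with outliers centered at other models, an inverse-polynomial share of clean data is enough for polynomial-time recovery, with or without noise and with no warm start. Mixed linear regression is a special case.

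The result is theoretical. The exponent $C$ given by our proof exceeds $10^6$, and we report no experiments. It is open whether a method as simple as MKL-SGD achieves the same guarantee. Our proof also uses the Gaussian covariates and the positivity of $\nu$ in an essential way. It does not cover other designs, model-dependent intercepts or general convex losses.

## 7 Appendix

### 7.1 Supporting facts

**Complex Gaussians.** Let $\omega=g+\mathrm ih$, with $g,h$ independent and $N(0,I_d)$. Each coordinate of $\omega$ is invariant under rotations of $\mathbb C$, so distinct monomials $\omega^\kappa$ are orthogonal in $L^2$. Also $\mathbb E|\omega^\kappa|^2=2^{|\kappa|}\kappa!$.

For a symmetric real tensor $A$ of order $m$ we have $\langle A,\omega^{\otimes m}\rangle=\sum_{|\kappa|=m}\frac{m!}{\kappa!}A_\kappa\omega^\kappa$, which has second moment $2^mm!\|A\|^2$. Symmetrizing a tensor preserves its polynomial and does not increase its norm. Hence, for every real $A$,

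$$\mathbb E|\langle A,\omega^{\otimes m}\rangle|^2\le2^mm!\,\|A\|^2.\tag{4}$$

Now let $f(u)=\sum_m\langle A_m,u^{\otimes m}\rangle/m!$ be entire, with $A_m$ real, and take $u=\omega/4$. We may assume each $A_m$ is symmetric. The $j$-th partial derivative of the $m$-th term is $\langle A_{m,j},u^{\otimes(m-1)}\rangle/(m-1)!$, where the slices $A_{m,j}$ satisfy $\sum_j\|A_{m,j}\|^2=\|A_m\|^2$. Orthogonality of different degrees, (4) and Fatou's lemma give

$$\mathbb E\big[|f(u)|^2+\|\nabla f(u)\|^2\big]\le\sum_{m\ge0}(1+8m)\,8^{-m}\frac{\|A_m\|^2}{m!}.\tag{5}$$

**Matrix Bernstein inequality** [20]. Let $X_1,\dots,X_N$ be independent centered symmetric $p\times p$ matrices with $\|X_l\|_{\rm op}\le b$ and $\|\mathbb EX_l^2\|_{\rm op}\le V$. Then

$$\Pr\Big[\big\|\tfrac1N\textstyle\sum_lX_l\big\|_{\rm op}\ge t\Big]\le2p\exp\Big(-\frac{Nt^2}{2V+2bt/3}\Big).$$

### 7.2 Proofs of Lemmas 1 and 2

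*Lemma 1.* Condition on $(W,\tau)$ and put $v=s(W-c)$. Then $a\,e^{-\mathrm i\langle u,x\rangle}=\exp(\mathrm i\langle v-u,x\rangle+\mathrm is\tau e)$. Its conditional mean is $e^{-\|v-u\|^2/2}e^{-s^2\tau^2/2}$, which gives (P1). Property (P2) holds because $\nu$ has mass at most $1$. Property (P3) is (4), since $\zeta$ has the law of $\omega$. ∎

*Lemma 2.* By (P2) at $u=0$, we have $\int e^{\|v\|^2/4}q(dv)\le2$. So $Z$ is entire and can be expanded term by term. For real $u$, independence of $z$ and (P1) give

$$\mathbb E[a\,e^{\langle u,\zeta\rangle}]=e^{\|u\|^2/2}\int e^{-\|v-u\|^2/2}\nu(dv)=Z(u).$$

By (P3), $x$ has all moments, and $|e^{\langle u,\zeta\rangle}|=e^{\langle u,z\rangle}$. We may therefore differentiate under the expectation at $u=0$, which yields $\mathbb E[a\zeta^{\otimes m}]=M_m$.

Finally, $r^m/m!\le e^r$ for $r\ge0$. Taking $r=\|v\|^2/4$ and $r=\|v\|^2/2$ gives

$$\|v\|^{2m}\le4^mm!\,e^{\|v\|^2/4},\qquad\|v\|^m\le\sqrt{2^mm!}\;e^{\|v\|^2/4}.$$

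Integrating against $q$ proves the two bounds. ∎

### 7.3 Proof of Lemma 3

Write $\phi_j(u)=\Phi_ju^{\otimes j}$, where $\Phi_0=1$ and $\Phi_j=U_j(\Phi_{j-1}\otimes I_d)$. Each $\Phi_j$ has orthonormal rows, and at most $D=2\gamma^{-3}$ of them. If no rows remain, all later features are empty and their estimates are zero.

The algorithm stores only the matrices $U_j$. It evaluates $\phi_j$ and its derivatives through the recursion $\phi_j(u)=U_j(\phi_{j-1}(u)\otimes u)$, in time polynomial in $d$, $D$ and $T$.

**Estimating $S_j$.** Condition on the earlier batches, and let $\chi=\psi_j(\zeta)/\sqrt{j!}$. For a real unit vector $b$, we have $\langle b,\psi_j(\zeta)\rangle=\langle A,\zeta^{\otimes j}\rangle$ with $\|A\|=1$. Applying (P3) to $A$ and to $A\otimes A$ gives

$$\mathbb E|\langle b,\chi\rangle|^2\le2^j\le\gamma^{-1},\qquad\mathbb E|\langle b,\chi\rangle|^4\le4^j\binom{2j}j\le\gamma^{-4}.\tag{6}$$

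In particular $\mathbb E\|\chi\|^2\le dD/\gamma=2d\gamma^{-4}$. Put $\Lambda=32d\gamma^{-10}$, so that $\Pr[\|\chi\|^2>\Lambda]\le\gamma^6/16$. The estimate $\hat S_j$ is the average of $N$ copies of the real symmetric matrix

$$X=\operatorname{Re}(\tilde a\,\chi\chi^\top)\,\mathbf 1\{\|\chi\|^2\le\Lambda\}.$$

The matrix $S_j$ is real by Lemma 2. By Cauchy–Schwarz, (2) and (6), the truncation and the use of $\tilde a$ each change the expected quadratic form at $b$ by at most $\sqrt{\gamma^{-4}\gamma^6/16}=\gamma/4$. Hence $\|\mathbb EX-S_j\|_{\rm op}\le\gamma/2$.

Also $\|X\|_{\rm op}\le\Lambda$ and $\mathbb E\|Xb\|^2\le\Lambda/\gamma$. By the matrix Bernstein inequality, a batch of size $N=\gamma^{-O(1)}d\log(2d)$ gives $\|\hat S_j-\mathbb EX\|_{\rm op}\le\gamma/4$, except with probability $1/(4T+2)$. Below we use only

$$\|\hat S_j-S_j\|_{\rm op}\le\gamma,\tag{7}$$

so an eigendecomposition with backward error $\gamma/4$ is sufficient.

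**Estimating the coefficients.** Let $\hat\mu_m$ be the average of $N$ fresh copies of $\operatorname{Re}(\tilde a\,\phi_m(\zeta))$. By Lemma 2 its target is $\Phi_mM_m$. By Cauchy–Schwarz in each unit direction, its squared bias is at most $(\gamma^6/16)2^mm!\le\gamma m!/16$. Its total variance is at most $D2^mm!/N$. For $N$ as above, Markov's inequality gives

$$\|\hat\mu_m-\Phi_mM_m\|^2\le\gamma\,m!\tag{8}$$

except with probability $1/(4T+2)$. There are $2T+1$ estimates, so (7) and (8) all hold with probability at least $1/2$. Assume from now on that they do.

**Few directions are kept.** By Lemma 2,

$$S_j=\frac1{j!}\int\psi_j(v)\psi_j(v)^\top q(dv)\succeq0,\qquad\operatorname{tr}S_j\le\frac1{j!}\int\|v\|^{2j}q(dv)\le2\gamma^{-2}.$$

By (7), the quadratic form of $S_j$ exceeds $\gamma$ at every unit eigenvector of $\hat S_j$ with eigenvalue above $2\gamma$. There are thus at most $D$ such orthonormal eigenvectors, and the cap removes none of them. On their orthogonal complement the form of $S_j$ is at most $3\gamma$. So the discarded part $r_j(v)=(I-U_j^\top U_j)\psi_j(v)$ satisfies

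$$\Big\|\int r_jr_j^\top\,dq\Big\|_{\rm op}\le3\gamma\,j!.\tag{9}$$

**The discarded directions carry little.** For real vector-valued functions $r$ and $f$, Cauchy–Schwarz applied to each coordinate of $f$ gives

$$\Big\|\int r\otimes f\,dq\Big\|^2\le\Big\|\int rr^\top dq\Big\|_{\rm op}\int\|f\|^2dq.\tag{10}$$

Fix $m\le T$, and let $\Pi_j=\Phi_j^\top\Phi_j\otimes I_d^{\otimes(m-j)}$ for $0\le j\le m$. These are orthogonal projections onto decreasing subspaces, and $\Pi_0=I$. Moreover,

$$(\Pi_{j-1}-\Pi_j)v^{\otimes m}=\big[(\Phi_{j-1}\otimes I_d)^\top r_j(v)\big]\otimes v^{\otimes(m-j)},$$

where $(\Phi_{j-1}\otimes I_d)^\top$ is an isometry. By Pythagoras, (9), (10) and Lemma 2,

$$\|(I-\Pi_m)M_m\|^2=\sum_{j=1}^m\Big\|\int r_j(v)\otimes v^{\otimes(m-j)}dq\Big\|^2\le\sum_{j=1}^m6\gamma\,4^{m-j}j!\,(m-j)!\le2\gamma\,4^mm!.$$

Set $\hat M_m=\Phi_m^\top\hat\mu_m$. The difference $\hat M_m-\Pi_mM_m$ is orthogonal to $(I-\Pi_m)M_m$, and its squared norm is bounded by (8). This proves (3) for $m\le T$.

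For $m>T$, set $\hat M_m=0$. Lemma 2 gives $\|M_m\|^2\le4\cdot2^mm!\le2\gamma4^mm!$, so (3) holds there too. Since $\gamma^{-1}=\alpha^{-O(1)}$, the sample and time bounds follow. ∎

### 7.4 Proof of Lemma 4

First let $g=\frac{17}4v^*+g_0$ with $g_0\sim N(0,I_d)$. Completing the square gives

$$e^{\frac14\langle v,g\rangle-\frac{17}{32}\|v\|^2}=\theta\,k(v),$$

where

$$\theta=e^{\frac14\langle v^*,g_0\rangle+\frac{17}{32}\|v^*\|^2},\qquad k(v)=e^{\frac14\langle v-v^*,g_0\rangle-\frac{17}{32}\|v-v^*\|^2}.$$

Note that $\mathbb E\,k(v)=e^{-\|v-v^*\|^2/2}$. We use three events.

1. Let $\bar v$ be the mean of $v-v^*$ under the normalized restriction of $\nu$ to the ball of radius $2\sqrt L$ around $v^*$. With probability at least $0.97$, we have $\langle\bar v,g_0\rangle\ge-2\|\bar v\|\ge-4\sqrt L$. Jensen's inequality on that ball then gives
$$\int k\,d\nu\ge e^{-2L}e^{-\sqrt L-17L/8}\ge e^{-6L}.$$

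2. By (P2), $\mathbb E\int e^{\|v-v^*\|^2/4}k\,d\nu\le2$. With probability at least $0.9$, this integral is at most $20\le e^{3L}$.

3. With probability at least $0.97$, we have $\langle v^*,g_0\rangle\ge-2\|v^*\|$. Then $\log\theta\ge\min_t\big(\frac{17}{32}t^2-\frac t2\big)\ge-1\ge-L$.

All three hold with probability at least $0.8$. In that case $G(g)=\theta\int k\,d\nu\ge e^{-7L}$. The vector $H/G$ is the mean of the probability measure proportional to $k\,d\nu$, so Jensen's inequality gives

$$e^{\|H/G-v^*\|^2/4}\le\frac{\int e^{\|v-v^*\|^2/4}k\,d\nu}{\int k\,d\nu}\le e^{9L}.$$

Hence $\|H/G-v^*\|\le6\sqrt L$.

Let $E$ be the set of $g$ satisfying the two conclusions of the lemma. We have shown that $E$ has probability at least $0.8$ under $N(\frac{17}4v^*,I_d)$. The density of this law with respect to $N(0,I_d)$ has second moment $e^{\frac{289}{16}\|v^*\|^2}\le e^{19\|v^*\|^2}$. By Cauchy–Schwarz, $E$ has probability at least $0.64\,e^{-19\|v^*\|^2}$ under $N(0,I_d)$. ∎

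### 7.5 Proof of Theorem 1

Condition on batches for which (3) holds. They are independent of $g$ and the $h_l$. Write $Y=(Z,\nabla Z)$ and $\hat Y=(\hat Z,\nabla\hat Z)$. By (5), Lemma 2 and (3),

$$\mathbb E\|Y(u_l)\|^2\le4\sum_m(1+8m)4^{-m}<20,$$

$$\mathbb E\|\hat Y(u_l)-Y(u_l)\|^2\le3\gamma\sum_m(1+8m)2^{-m}=54\gamma.$$

Given $g$, the vectors $Y(u_l)$ are independent. Their conditional mean is $(G(g),H(g))$, because $\mathbb Ee^{\mathrm i\langle v,h_l\rangle/4}=e^{-\|v\|^2/32}$. There are $2^T=1/\gamma$ of them. So the average $(\hat G,\hat H)=\gamma\sum_l\operatorname{Re}\hat Y(u_l)$ satisfies

$$\mathbb E\|(\hat G,\hat H)-(G,H)\|^2\le2\cdot54\gamma+2\cdot20\gamma\le150\gamma.$$

Put $\epsilon=e^{-7L}/(2\lambda+14)$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most

$$150\cdot334^2\,e^{14L}\,2^{-30\lambda^2L}\le\tfrac14e^{-19\lambda^2L}.$$

Here we used $30\log2>20$, $\lambda=160$ and $L\ge1$. Thus, with probability at least $\frac14e^{-19\lambda^2L}$, the event of Lemma 4 holds and the error is at most $\epsilon$.

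In that case $\hat G\ge e^{-7L}/2$ and $1+\|H/G\|\le(\lambda+7)\sqrt L$. Therefore

$$\Big\|\frac{\hat H}{\hat G}-\frac HG\Big\|=\frac{\|(\hat H-H)-(\hat G-G)H/G\|}{\hat G}\le2e^{7L}\epsilon\,(\lambda+7)\sqrt L=\sqrt L .$$

Since $\hat v=\hat H/\hat G$, we get $\|\hat v-v^*\|\le7\sqrt L$. Multiplying by the probability $1/2$ of (3) gives $p_0$. ∎

### 7.6 Proof of Lemma 5

Fix a candidate $c$ and let $P=e^{-\ell(c)/(4t^2)}$. Given $(W,\tau)$, the true residual is $N(0,\ell(c))$, so the $j$-th cosine has conditional mean $P^j$. With true labels, the expected score is therefore $\mathbb EQ(P)$.

Expanding the binomial terms shows that $\sum_j|Q_j|\le\sum_i\binom Ji2^{J-i}=3^J=\alpha^{-O(1)}$. Since $t\ge\xi$, using $\tilde y$ changes each cosine by at most $2\sqrt J\min\{1,|\tilde y-y|/\xi\}$. It thus changes the expected score by at most $2\sqrt J\,3^J\alpha^{C_0/2}$, which is at most $\beta/2$ for large $C_0$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ every score is within $\beta$ of its value $\mathbb EQ(P)$.

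We have $0\le Q\le1$ on $[0,1]$. Hoeffding's inequality for the binomial, together with $e^{-J/8}\le\beta$, gives two implications:

- If $\ell(c)\le t^2$, then $P\ge3/4$ and $Q(P)\ge1-\beta$.
- If $\ell(c)>9t^2$, then $P\le1/4$ and $Q(P)\le\beta$.

So every $(\alpha,t)$-fit has score at least $\alpha-2\beta$. Conversely, every candidate with such a score satisfies

$$\Pr[\ell(c)\le9t^2]\ge\alpha-4\beta=\alpha-\alpha^2/4\ge3\alpha/4.$$

By (1), these events are disjoint for candidates more than $6t$ apart. Any such separated family has at most $1/(\alpha-\alpha^2/4)<1/\alpha+1$ members, hence at most $\lceil1/\alpha\rceil$. The stopping rule therefore discards nothing that would have been kept. Every candidate that passes the score test is within $6t$ of a kept one. ∎

### 7.7 Proof of Theorem 2

Let $\mathcal H$ be a maximal set of $(\alpha,\xi)$-fits of norm at most $R$ that are pairwise more than $2\xi$ apart. By (1), the events $\{\ell(w)\le\xi^2\}$ for $w\in\mathcal H$ are disjoint, so $|\mathcal H|\le1/\alpha$. Every $(\alpha,\xi)$-fit of norm at most $R$ is within $2\xi$ of $\mathcal H$.

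We claim that when the round with scale $\rho$ begins, each $w\in\mathcal H$ is within $110\rho$ of some $c\in\mathcal L$. This holds in the first round, where $\rho\ge R$. Suppose it holds at scale $\rho$, and condition on all earlier rounds.

Fix $w\in\mathcal H$ and its center $c$. Let $\nu$ be the measure of Lemma 1 with $s=\sqrt L/\rho$, and put $v^*=s(w-c)$. We check the hypotheses of Theorem 1.

- We have $\|v^*\|\le110\sqrt L$.
- On the event $\ell(w)\le\xi^2\le\rho^2$, both $\|s(W-c)-v^*\|\le\sqrt L$ and $e^{-s^2\tau^2/2}\ge e^{-L/2}$. The ball around $v^*$ therefore has mass at least $\alpha e^{-L/2}\ge e^{-2L}$, so $v^*$ is heavy.
- Since $s\le\sqrt L/\xi$, the weight computed from $\tilde y$ satisfies $\mathbb E|\tilde a-a|^2\le4L\alpha^{C_0}$. This gives (2) for large $C_0$.

Each of the $B$ independent calls at $c$ thus yields a candidate within $7\rho$ of $w$ with probability at least $p_0$. Except with probability $|\mathcal H|e^{-Bp_0}\le\delta/(2K)$, every $w\in\mathcal H$ receives such a candidate. By (1), that candidate is an $(\alpha,8\rho)$-fit.

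Apply Lemma 5 with $t=8\rho$ and $\delta'=\delta/(2K)$. Each $w\in\mathcal H$ is then within $7\rho+48\rho=55\rho$ of the new list. This is the claim at scale $\rho/2$.

All $K$ rounds succeed with probability at least $1-\delta$. The last has $\rho=\xi$, which gives part 1 with radius $55\xi+2\xi$. Part 2 and the separation come from the last call to Prune. The resource bounds follow from Lemmas 3 and 5, since each round calls Step at most $\lceil1/\alpha\rceil B=\alpha^{-O(1)}\log(2K/\delta)$ times. ∎

### 7.8 Proof of Corollary 1

By part 2 of Theorem 2, each output is within $24\xi$ of some $w_j$. The outputs are more than $48\xi$ apart, so they have different indices $j$, and there are at most $k$ of them. By part 1, each $w_j$ is within $57\xi$ of an output. That output is within $24\xi$ of some $w_{j'}$, and separation above $81\xi$ forces $j'=j$.

For exact recovery, put $n'=\lceil8(d+\log(k/\delta))/\alpha\rceil$ and run Zoom with $\xi=\Delta\,(\delta/(26kn'))^2$. Since $\xi<\Delta/81$, this gives vectors $c_1,\dots,c_k$ with $\|c_j-w_j\|\le24\xi$. Draw $n'$ fresh samples and assign each to the $c_j$ on which it has the lowest loss.

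For a sample from $w_j$, the residual at $c_j$ is Gaussian with standard deviation at most $24\xi$. Its absolute value exceeds $\sqrt{\xi\Delta}$ with probability at most $24\sqrt{\xi/\Delta}$. The residual at any other center has standard deviation at least $\Delta/2$. Its absolute value is at most $\sqrt{\xi\Delta}$ with probability at most $2\sqrt{\xi/\Delta}$. So all assignments are correct except with probability $26kn'\sqrt{\xi/\Delta}=\delta$.

By a Chernoff bound, every component receives at least $d$ samples except with probability $\delta$. Their covariates span $\mathbb R^d$ almost surely, so solving the linear equations returns $w_j$ exactly. The time bound follows from Theorem 2 and $k\le1/\alpha$. ∎

### 7.9 Proof of Theorem 3

The sine of the angle between unit vectors $w$ and $w'$ equals $\|ww^\top-w'w'^\top\|_{\rm op}$. It therefore satisfies the triangle inequality, and (1) holds for this distance. Given $W$, the residual $-\langle c,x\rangle$ at a unit vector $c$ is $N(0,\ell(c))$. Lemma 5 thus applies unchanged. It remains to replace Lemma 1 and to check the contraction step.

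**The probed measure.** Let $a=e^{-\mathrm is\langle c,x\rangle}$ and

$$\nu(E)=\mathbb E\int_{\mathbb R}\mathbf 1\{tW-sc\in E\}\frac{dt}{\sqrt{2\pi}}.$$

Put $p=sc+u$. Conditionally on $W$,

$$\mathbb E[e^{-\mathrm i\langle p,x\rangle}\mid W]=e^{-(\|p\|^2-\langle p,W\rangle^2)/2}=\int e^{-\|tW-p\|^2/2}\frac{dt}{\sqrt{2\pi}}.$$

This proves (P1). Property (P2) follows from $\int e^{-t^2/4}dt/\sqrt{2\pi}=\sqrt2$.

For (P3), condition on $W$ and rotate it to the first coordinate axis. Then $\zeta=(z_1,\omega')$, where $z_1\sim N(0,1)$ and $\omega'$ is an independent complex Gaussian as in Section 7.1. Write

$$\langle A,\zeta^{\otimes m}\rangle=\sum_{j=0}^mz_1^jP_j(\omega'),$$

with $P_j$ homogeneous of degree $m-j$. The $P_j(\omega')$ are orthogonal, so the second moment is

$$\sum_j\mathbb Ez_1^{2j}\;\mathbb E|P_j(\omega')|^2\le\sum_j2^jj!\;\mathbb E|P_j(\omega')|^2=\mathbb E|\langle A,\omega^{\otimes m}\rangle|^2.$$

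Now (4) gives (P3).

**The contraction step.** Let $w$ be an $(\alpha,\xi)$-fit within distance $110\rho$ of $c$. Choose its sign so that $\langle w,c\rangle\ge0$. Then $\|w-c\|\le110\sqrt2\,\rho<160\rho$, so $v^*=s(w-c)$ has norm at most $160\sqrt L$.

When $\ell(w)\le\xi^2$, the line $\{tW-sc\}$ passes within $s\xi\le\sqrt L$ of $v^*$. It meets the ball of radius $2\sqrt L$ around $v^*$ in a segment of length at least $2\sqrt{3L}\ge\sqrt{2\pi}$. That ball has $\nu$-mass at least $\alpha$, so $v^*$ is heavy.

By Theorem 1, with probability at least $p_0$ the candidate $c'=c+\hat v/s$ satisfies $\|c'-w\|\le7\rho$. The sine of the angle between $w$ and $c'$ is the distance from $w$ to the line through $c'$, which is at most $\|c'-w\|$. If $c'=0$, then $7\rho\ge1$ and any unit vector can replace it. The induction of Section 7.7 now goes through with the same constants. ∎
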